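# Near-Optimal Convex Completion of a Matrix from Its Largest Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most guarantees for matrix completion assume that the chance of observing an entry is unrelated to its value. We study the opposite situation, where, for instance, only the largest entries of each row are revealed. For a well-conditioned $n\times n$ matrix with Gaussian factors and rank $r\ge \mathrm{polylog}(n)$, we prove that nuclear norm minimization recovers the matrix exactly from the $r\,\mathrm{polylog}(n)$ largest entries of each row. More generally, $nr\,\mathrm{polylog}(n)$ entries suffice when each entry is revealed with a probability that is a monotone function of its value. This function is unknown, may differ between entries, and may vanish on almost all of the data. Unknown row and column offsets are allowed, which covers sparse ReLU activations and truncated log-probabilities. Both the rank condition and the sample size are optimal up to powers of $\log n$. The proof uses a golfing scheme that consumes fresh rows and columns instead of fresh entries.

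**Keywords:** Matrix Completion, Missing Not at Random, ReLU Sampling, Nuclear Norm, Golfing Scheme

## 1 Introduction

An incoherent $n\times n$ matrix of rank $r$ can be recovered by convex programming from about $nr$ uniformly sampled entries, up to logarithmic factors [5, 6, 7, 14, 19]. In learning problems, however, the values often decide what is seen. Users rate the items they like. A retrieval system stores only the highest similarity scores. A ReLU layer erases every pre-activation below a threshold, and a classifier may report only its most likely labels. Such data are *missing not at random*, and the observed entries need not resemble the missing ones at all.

This paper asks whether efficient, exact recovery from a near-minimal number of entries survives this kind of selection. We show that it does for matrices with Gaussian factors. Let $M_{ij}=u_i^\top v_j$, where $u_1,\dots,u_n,v_1,\dots,v_n\in\mathbb R^r$ are independent standard Gaussian vectors. Let $\Omega$ index the $K$ largest entries of each row, and solve

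$$
\operatorname*{minimize}_X\ \|X\|_*\quad\text{subject to}\quad X_{ij}=M_{ij},\ \ (i,j)\in\Omega .
$$

With high probability $M$ is the only solution, provided that

$$
r\ge\log^C n\qquad\text{and}\qquad K\ge r\log^C n .
$$

When $r\le n^{0.99}$ and $K$ is of this order, every observed entry lies of order $\sqrt{\log n}$ standard deviations above the mean. The program thus reconstructs all the typical entries without seeing any of them.

**Contributions and relations to previous work.** Our main result, Theorem 1, gives exact recovery for a broad family of entry-dependent sampling rules. Its corollaries treat monotone selection probabilities, the largest entries of each row, and symmetric matrices. Theorem 2 gives the corresponding lower bounds.

The closest work is by Liu, Wang, Huang, Qu and Balzano [8], who study positive semidefinite matrices under ReLU and threshold sampling. For Gaussian factors of rank $O(\log n)$, with a constant fraction of the entries observed, they prove uniqueness and local strong convexity of a nonconvex objective. Global convergence of their method is supported by experiments, and they leave a theory matching these experiments open. Saul [16] proposes fitting sparse data by the ReLU of a low-rank matrix, without a recovery guarantee. Mazumdar and Rawat [10] bound the error of a likelihood estimator in the ReLU model, without an efficient algorithm for it. Naik et al. [11] compare methods empirically and find that convex ones often do worse under such sampling.

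Bhattacharya and Chatterjee [3] and Ma and Chen [9] obtain approximate recovery when the selection probabilities are positive. Teshima et al. [17] obtain exact recovery under sufficiently mild clipping. The deterministic guarantee of Bhojanapalli and Jain [4] needs order $nr^2$ entries and a pattern with a large spectral gap. To our knowledge, no earlier result gives efficient exact recovery from $nr\,\mathrm{polylog}(n)$ entries selected by their values.

We adapt the golfing scheme of Gross [7], in the form used by Recht [14]. We also use the iterated Poincaré inequality, as in Adamczak and Wolff [1], and norm bounds for matrices with independent columns, which go back to Rudelson [15]. The new ingredients are signed weights that replace inverse selection probabilities, and a way of golfing when the pattern is a function of the matrix.

**Notation.** The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The matrix $X_\Omega$ agrees with $X$ on $\Omega$ and is zero elsewhere. For a random vector or tensor $F$, $\|F\|_{L^k}$ is the $L^k$ norm of its Euclidean length. We write $[L]=\{1,\dots,L\}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

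**Outline.** Section 2 describes the model and Section 3 the convex program. Section 4 states the upper and lower bounds, and Section 5 discusses their limitations. All proofs are in Section 6.

## 2 Low-Rank Model with Entry-Dependent Sampling

Let $u_1,\dots,u_{n_1},v_1,\dots,v_{n_2}$ be independent $\mathcal N(0,I_r)$ vectors. Let $\Sigma$ be a fixed positive diagonal $r\times r$ matrix with condition number $\kappa$, scaled so that $\|\Sigma\|_F=1$. The entries

$$
M_{ij}=u_i^\top\Sigma v_j
$$

then have unit variance. Throughout,

$$
n=\max(n_1,n_2)\ge3,\qquad n_0=\min(n_1,n_2)\ge r,\qquad \ell=\log n,\qquad \Lambda=\kappa\ell .
$$

We ask only that each entry have some short window of values in which it may be observed.

**Definition 1 (window sample).** Fix numbers $t_{ij}\in\mathbb R$ and $q_{ij}\in(0,1]$ with

$$
q_{ij}\,e^{-t_{ij}^2/2}\ge p\qquad\text{for all } i,j .
$$

Let $\delta_{ij}\sim\mathrm{Bernoulli}(q_{ij})$ be independent of each other and of the factors. The set

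$$
\Omega_0=\{(i,j):\ \delta_{ij}=1,\ \ |M_{ij}-t_{ij}|\le1/\ell\}
$$

is a *window sample of rate $p$*.

The windows may lie far in the tail. If all $q_{ij}=1$, then $\Omega_0$ is a deterministic function of $M$. The observed set $\Omega$ may be any superset of $\Omega_0$, even one chosen by an adversary who knows $M$.

## 3 The Convex Completion Program

We treat two versions of the problem together.

- In the *plain* version, the target is $\Theta=M$ and $\mathcal H$ is the identity map.
- In the *centered* version, the target is $\Theta=M+b\mathbf 1^\top+\mathbf 1b'^\top$, with unknown offsets $b,b'$ that may depend on $M$. Here
$$
\mathcal H(X)=\big(I-\tfrac1{n_1}\mathbf 1\mathbf 1^\top\big)X\big(I-\tfrac1{n_2}\mathbf 1\mathbf 1^\top\big).
$$

In both versions $\mathcal H(\Theta)=\mathcal H(M)$. Given data $\widetilde\Theta_\Omega$ with $\|(\widetilde\Theta-\Theta)_\Omega\|_F\le\eta$, we solve

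$$
\operatorname*{minimize}_X\ \|\mathcal H(X)\|_*\quad\text{subject to}\quad\|(X-\widetilde\Theta)_\Omega\|_F\le\eta. \tag{1}
$$

This is a semidefinite program. It uses neither the rank nor the sampling rule.

For ReLU data one may also require $X_{ij}\le0$ outside $\Omega$, following the convex description of a ReLU layer by Aghasi, Abdi and Romberg [2]. Our upper bounds remain valid when any constraints satisfied by $\Theta$ are added to (1).

## 4 Sample Complexity Bounds Using Blockwise Golfing

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $\Omega_0$ be a window sample of rate $p$, and suppose that*

$$
r\ge\Lambda^{C_0},\qquad pn_0\ge r\Lambda^{C_0}. \tag{2}
$$

*With probability at least $1-n^{-10}$, simultaneously for all $\Omega\supseteq\Omega_0$, all offsets and all admissible data, every solution $\hat X$ of (1) obeys*

$$
\|\hat X-\Theta\|_F\le n^3\eta .
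$$

*In particular, $\Theta$ is the unique solution when $\eta=0$.*

The usual construction of a dual certificate meets two obstacles here.

First, it divides each observed entry by its selection probability, which in our setting can be zero for almost all values. We use instead a signed weight, supported on the window, that integrates polynomials of degree four correctly. The resulting error is orthogonal to all cubic polynomials in a factor. The errors of different entries are then nearly uncorrelated, because high tensor powers of the factors are nearly orthogonal.

Second, golfing corrects its residual with a batch of entries independent of that residual, and no such batch exists here. We split the rows and columns into $O(\log n)$ blocks, and split the certificate into pieces that each involve few blocks. The residual of a piece is corrected through blocks that the piece has not yet touched.

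### 4.1 Monotone Selection Rules

**Corollary 1.** *Suppose that, given $M$, the entries are revealed independently with probabilities $\pi_{ij}(M_{ij})$, where the $\pi_{ij}:\mathbb R\to[0,1]$ are fixed monotone functions. If $r\ge\Lambda^{C_0}$ and*

$$
\min_{i,j}\ \mathbb P\{(i,j)\in\Omega\}\ \ge\ r\Lambda^{C_0+1}/n_0,
$$

*then (1) with $\eta=0$ recovers $\Theta$ with probability at least $1-n^{-10}$.*

At this rate, the expected number of observations is $rn\Lambda^{C_0+1}$. A rank-$r$ matrix has $r(n_1+n_2-r)\ge rn$ degrees of freedom.

As an example, consider the activations $\mathrm{ReLU}(M+b\mathbf 1^\top)$ of $n_1$ neurons on $n_2$ inputs, with fixed biases $b_i$. This is the case $\pi_{ij}(x)=1\{x>-b_i\}$. All erased pre-activations are recovered without knowing the weights, the biases or the inputs. Each neuron needs to fire only with probability $r\Lambda^{C_0+1}/n_0$.

The symmetric model of [8] reduces to the rectangular one.

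**Corollary 2.** *Let $M_{ij}=u_i^\top\Sigma u_j$ for $i,j\in[n]$, with $r\ge\Lambda^{C_0}$. Reveal the entries with $i<j$ by monotone rules as above, each with marginal probability at least $r\Lambda^{C_0+2}/n$. With probability at least $1-n^{-7}$, $M$ is recovered exactly by at most $n^2$ instances of (1), followed by linear algebra.*

### 4.2 Observing the Largest Entries of Each Row

**Corollary 3.** *Let $\Omega$ index the $K$ largest entries of each row of $M$. If*

$$
r\ge\Lambda^{C_0},\qquad K\ge r\Lambda^{C_0+1}\max(1,n_2/n_1),
$$

*then (1) with $\eta=0$ recovers $\Theta$ with probability at least $1-2n^{-10}$.*

Row offsets do not change the order within a row. The corollary therefore applies to the softmax log-probabilities $\Theta_{ij}=M_{ij}-\log\sum_k e^{M_{ik}}$, of which only the $K$ largest per row are reported.

### 4.3 Necessity of the Conditions

**Theorem 2.** *Let $n_1=n_2=n$ be sufficiently large, $\Sigma=I/\sqrt r$, and $8\ell\le K\le n/8$. Each statement below holds with probability at least $0.9$, for either choice of $\mathcal H$.*

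*(a) If $K<r$ or $r\le c\log(n/K)$, then infinitely many matrices of rank $r$ have the same $K$ largest entries per row as $M$, in the same positions.*

*(b) If $C\ell\le r\le n/16$ and $K\le cr\log(n/K)$, then some $X$ has the same $K$ largest entries per row as $M$, in the same positions, and $\|\mathcal H(X)\|_*<\|\mathcal H(M)\|_*$.*

*(c) If $4\le r\le n/16$ and $\Omega=\{(i,j):|M_{ij}|\le a\}$ with $a\le c(r/n)^{1/3}$, then $\|\mathcal H(M_\Omega)\|_*<\|\mathcal H(M)\|_*$.*

Part (a) shows that, unlike under uniform sampling, the rank must be bounded from *below*. Part (b) shows that the program needs a logarithmic oversampling factor even when $r\gg\log n$, and even when upper bounds on the hidden entries are added as constraints. Part (c) shows that monotonicity cannot simply be dropped from Corollary 1, since the program can then fail with order $n^{5/3}r^{1/3}$ observations.

## 5 Concluding Remarks

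For well-conditioned matrices with Gaussian factors, monotone selection costs only a polylogarithmic factor in sample size, and the estimator does not have to model the selection.

The result has four limitations. The exponent $C_0$ given by the proof is large, while the lower bounds contain a single logarithm. Ranks below $\Lambda^{C_0}$, including those treated in [8], are not covered. The factor $n^3$ shows that logarithmically many bits of precision suffice, but it is not a sharp statistical rate. Finally, the proof uses the Gaussian law of both factors.

## 6 Proofs

We write $f\lessapprox g$ if $f\le\ell^Cg$. The constants $c,C$ never depend on $C_0$, which is chosen last. Condition (2) gives $n\ge(\log 3)^{C_0}$, so we may assume that $n$ exceeds any given absolute constant.

We use three standard inequalities. In the first two, $k\ge2$ and the values lie in a Euclidean space.

**Gaussian Poincaré inequality** [13]. If $v$ is standard Gaussian and $F$ is smooth with polynomially bounded derivatives, then

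$$
\|F(v)-\mathbb EF(v)\|_{L^k}\le C\sqrt k\,\|\nabla F(v)\|_{L^k}. \tag{3}
$$

**Symmetrization and the Khintchine–Kahane inequality** [12]. For independent random vectors $X_i$,

$$
\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|_{L^k}\le C\sqrt k\,\Big\|\Big(\sum_i\|X_i\|^2\Big)^{1/2}\Big\|_{L^k}. \tag{4}
$$

**Matrix Chernoff inequality** [18]. For independent positive semidefinite $m\times m$ matrices with $\|X_j\|\le B$, and any $\theta>0$,

$$
\mathbb P\Big\{\Big\|\sum_jX_j\Big\|>e^2\Big\|\sum_j\mathbb EX_j\Big\|+\theta B\Big\}\le me^{-\theta}. \tag{5}
$$

### 6.1 Proof of Theorem 1

Put $\gamma_{ij}=e^{-t_{ij}^2/2}$. Thinning the $\delta_{ij}$ only shrinks $\Omega_0$, so we may assume $q_{ij}\gamma_{ij}=p$. Since $\gamma_{ij}\ge p\ge1/n_0$, we have $|t_{ij}|\le\sqrt{2\ell}$. Set

$$
L=4\lceil10\log_2n\rceil,\qquad\theta=\lceil\ell^2\rceil,\qquad\epsilon=\Lambda^{-10},\qquad\mu=\kappa\ell^2/\sqrt r .
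$$

For large $C_0$ we have $2\theta\mu\le1/\ell$.

Partition the rows into fixed blocks $I_1,\dots,I_L$ whose sizes differ by at most one. Partition the columns into $J_1,\dots,J_L$ in the same way. Let $\bar u_i=(u_i,1)$ and $\bar v_j=(v_j,1)$. Let $U$ and $V$ have rows $\bar u_i^\top/\sqrt{n_1}$ and $\bar v_j^\top/\sqrt{n_2}$. The matrices $U_\alpha$ and $V_\alpha$ are obtained by zeroing the rows outside $I_\alpha$ and $J_\alpha$.

Let $\mathcal G$ be the event that, for all $i,i'$ and $\alpha$,

$$
\big|u_i^\top\Sigma^2u_{i'}-1_{i=i'}\big|\le\mu,\qquad\|\bar u_i\|\le2\sqrt r,\qquad\|LU_\alpha^\top U_\alpha-I\|\le\epsilon, \tag{6}
$$

and that the same bounds hold for the $v_j$. The first bound follows from Bernstein's inequality, since $\|\Sigma^2\|_F\le\kappa/\sqrt r$. The second is a chi-square tail bound. The third is the sample covariance bound for the isotropic subgaussian vectors $\bar u_i$, whose error is at most $C\sqrt{Lr/n_0}\le\epsilon$ outside probability $2e^{-r}$. Hence $\mathbb P(\mathcal G^c)\le n^Ce^{-c\ell^2}$.

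For a matrix $A$ with $m$ rows, and for $W\in\mathbb R^{n_1\times n_2}$, define

$$
\|A\|_\diamond=\max\Big\{\|A\|,\ \sqrt{m/r}\,\max_i\|A_{i,:}\|\Big\},\qquad
\nu(W)=\max\big\{\|WV\|_\diamond,\ \|W^\top U\|_\diamond\big\}.
$$

Note that $\|AB\|_\diamond\le\|A\|_\diamond\|B\|$. On $\mathcal G$, the matrices $U,V,U_\alpha,V_\alpha$ have $\diamond$-norm at most $2$, and the singular values of $U$ and $V$ are at least $1/2$.

Let $T$ be the space of matrices of the form $UB^\top+AV^\top$, and let $\mathcal P_T$ be the orthogonal projection onto it. On $\mathcal G$,

$$
\|\mathcal P_TW\|_F\le2\|W^\top U\|_F+2\|WV\|_F\le4\sqrt{r+1}\,\nu(W)\le n\,\nu(W). \tag{7}
$$

#### 6.1.1 Constructing the Signed Weights

**Lemma 1.** *For $s>0$ and $t\in\mathbb R$, there is a smooth function $w$, supported on $[t-1/\ell,t+1/\ell]$, such that*

$$
\mathbb E\,w(g)f(g)=\mathbb E f(g),\qquad g\sim\mathcal N(0,s^2),
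$$

*for every polynomial $f$ of degree at most four. If $|s^2-1|\le1/\ell$ and $|t|\le\sqrt{2\ell}$, then $|w^{(k)}|\lessapprox e^{t^2/2}$ for $0\le k\le4$.*

*Proof.* Fix smooth functions $\psi_0,\dots,\psi_4$ supported on $[-1,1]$ with $\int\psi_k(y)y^m\,dy=1_{k=m}$ for $0\le m\le4$. One obtains them by multiplying a bump function by the polynomials dual to the monomials. With $\varphi_s$ the density of $g$, set

$$
w(x)=\frac{\ell}{\varphi_s(x)}\sum_{k=0}^4\mathbb E\big[\ell^k(g-t)^k\big]\,\psi_k\big(\ell(x-t)\big).
$$

The identity holds for $f(x)=\ell^m(x-t)^m$, and hence for all $f$ of degree at most four. Under the extra hypotheses, $x^2/(2s^2)\le t^2/2+C$ on the support. The coefficients are at most $\ell^C$, and each differentiation costs a further factor of at most $\ell^C$. $\square$

#### 6.1.2 Sampling a Fresh Block

**Lemma 2.** *Fix $\beta\in[L]$. Let $A\in\mathbb R^{n_1\times(r+1)}$ be a function of the factors and Bernoulli variables that does not involve $v_j$ or $\delta_{ij}$ for any $j\in J_\beta$. Let $w_{ij}$ be given by Lemma 1 with $t=t_{ij}$ and $s=\|\Sigma u_i\|$. Define*

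$$
Y_{ij}=\frac{\delta_{ij}}{q_{ij}}\,w_{ij}(M_{ij})\,(AV_\beta^\top)_{ij},\qquad N=Y-AV_\beta^\top .
$$

*Then $Y$ is supported on $\Omega_0$. Outside an event of probability at most $4ne^{-\theta}$, the event $\mathcal G$ implies*

$$
\max\{\|N\|,\nu(N)\}\le\epsilon\|A\|_\diamond .
$$

*The same statement holds with rows and columns exchanged.*

*Proof.* The support claim is immediate. Condition on all variables except $v_j$ and $\delta_{ij}$ with $j\in J_\beta$. We may assume that the $u_i$ satisfy (6) and, by homogeneity, that $\|A\|_\diamond=1$. Write row $i$ of $A$ as $\sqrt{r/n_1}\,a_i^\top$, so that $\|a_i\|\le1$. Below, $j$ ranges over $J_\beta$. Put

$$
x_i=\Sigma u_i,\qquad z_{ij}=a_i^\top\bar v_j,\qquad
\xi_{ij}=\Big(\frac{\delta_{ij}}{q_{ij}}w_{ij}(x_i^\top v_j)-1\Big)z_{ij}.
$$

The matrix $\Xi=[\xi_{ij}]$ has independent columns. We have $N=\sqrt{r/(n_1n_2)}\,\Xi$ on the columns $J_\beta$, and $N=0$ elsewhere.

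Let $\rho^2=1/(pn_0)+\mu^3$. We will show that, outside probability $4ne^{-\theta}$,

$$
\|\Xi\|\lessapprox\sqrt{n_1n_2}\,\rho,\qquad
\max_i\Big\|\sum_j\xi_{ij}\bar v_j\Big\|\lessapprox\sqrt r\,n_2\rho,\qquad
\max_j\Big\|\sum_i\xi_{ij}\bar u_i\Big\|\lessapprox\sqrt r\,n_1\rho. \tag{8}
$$

On $\mathcal G$, the first bound controls the spectral norms of $N$, $NV$ and $N^\top U$. The other two control the rows of $NV$ and $N^\top U$. Together they give $\max\{\|N\|,\nu(N)\}\lessapprox\sqrt r\rho$. By (2),

$$
\sqrt r\rho\le\Lambda^{-C_0/2}+\kappa^{3/2}\ell^3\Lambda^{-C_0/4},
$$

so the lemma follows for large $C_0$.

**Step 1: counting the entries in their windows.** Let $\omega_{ij}=1\{|M_{ij}-t_{ij}|\le1/\ell\}$. Fix $j$ and a set $I$ of at most $2\theta$ rows. By (6), the Gaussian vector $(M_{ij})_{i\in I}$ has covariance within $2\theta\mu\le1/\ell$ of the identity in spectral norm. Its density at $y$ is therefore at most $\prod_{i\in I}\exp(-(1-1/\ell)y_i^2/2)$. On the windows, the factor with index $i$ is at most $C\gamma_{ij}$. Each window has length $2/\ell$, so for large $n$,

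$$
\mathbb E\prod_{i\in I}\omega_{ij}\le\prod_{i\in I}\gamma_{ij}. \tag{9}
$$

Define

$$
R_j=\sum_i\frac{\omega_{ij}}{\gamma_{ij}},\qquad R'_j=\sum_i\frac{\delta_{ij}\omega_{ij}}p,\qquad R''_i=\sum_j\frac{\delta_{ij}\omega_{ij}}p .
$$

Expand $\mathbb ER_j^{2\theta}$ and group the terms by the partition of $[2\theta]$ that records equal indices. There are at most $(2\theta)^{2\theta}$ partitions. By (9), a part of size $m$ contributes at most $\sum_i\gamma_{ij}^{1-m}\le n_1^m$. The same argument applies to $R_j'$ and, by independence, to $R''_i$. Thus

$$
\|R_j\|_{L^{2\theta}},\ \|R'_j\|_{L^{2\theta}}\le2\theta n_1,\qquad\|R''_i\|_{L^{2\theta}}\le2\theta n_2. \tag{10}
$$

Let $Z=1+\max_{i,j}|z_{ij}|+\max_j\|\bar v_j\|/\sqrt r$. Gaussian tail bounds give $\|Z\|_{L^{4\theta}}\le C\ell$. By Hölder's inequality, for any event $\mathcal E$,

$$
\mathbb E[Z^21_{\mathcal E}]\le C\ell^2\lambda^{1-1/\theta}\lessapprox\lambda
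\qquad\text{if }\ \mathbb P(\mathcal E)\le\lambda\ \text{ and }\ \lambda\ge n^{-2}. \tag{11}
$$

Lemma 1 gives

$$
\Big|\frac{\delta_{ij}}{q_{ij}}w_{ij}(M_{ij})\Big|\lessapprox\frac{\delta_{ij}\omega_{ij}}p,
\qquad\text{so}\qquad
\xi_{ij}^2\lessapprox Z^2\Big(\frac{\delta_{ij}\omega_{ij}}{p^2}+1\Big). \tag{12}
$$

Summing over $i$ and using (10), we obtain

$$
\|\Xi_{:,j}\|_{L^\theta}\lessapprox\sqrt{n_1/p}. \tag{13}
$$

**Step 2: sums along a row.** Write $\xi_{ij}=\chi_{ij}+\zeta_{ij}$, where

$$
\chi_{ij}=\big(w_{ij}(x_i^\top v_j)-1\big)z_{ij},\qquad
\zeta_{ij}=\Big(\frac{\delta_{ij}}{q_{ij}}-1\Big)w_{ij}(x_i^\top v_j)z_{ij}.
$$

Given $v_j$, the $\zeta_{ij}$ are independent and centered. If $f$ is a polynomial on $\mathbb R^r$ of degree at most three, then $\mathbb E[z_{ij}f(v_j)\mid x_i^\top v_j]$ is a polynomial of degree at most four in $x_i^\top v_j$. Lemma 1 therefore gives

$$
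\mathbb E[\chi_{ij}f(v_j)]=0\qquad\text{whenever }\deg f\le3. \tag{14}
$$

In particular, the vectors $\xi_{ij}\bar v_j$ are centered. They are independent across $j$, so (4), (12) and (10) yield

$$
\Big\|\sum_j\xi_{ij}\bar v_j\Big\|_{L^\theta}
\lessapprox\sqrt r\,\Big\|Z^2\sqrt{R_i''/p+n_2}\Big\|_{L^\theta}
\lessapprox\sqrt{rn_2/p}\le\sqrt r\,n_2\rho. \tag{15}
$$

**Step 3: sums along a column.** Fix $j$ and drop it from the notation. For fixed vectors $d_i$ in a Euclidean space, let $F(v)=\sum_i\chi_i(v)d_i$. Gaussian integration by parts and (14) give $\mathbb E\nabla^mF=0$ for $0\le m\le3$. Applying (3) four times,

$$
\|F\|_{L^k}\le Ck^2\|\nabla^4F\|_{L^k}. \tag{16}
$$

Let $a_i'$ consist of the first $r$ coordinates of $a_i$. Since $z_i$ is affine in $v$,

$$
\nabla^4\chi_i=\mathrm{Sym}\big(h_i\otimes x_i^{\otimes3}\big),\qquad
h_i=w_i^{(4)}(x_i^\top v)\,z_i\,x_i+4w_i^{(3)}(x_i^\top v)\,a_i' .
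$$

Here $\mathrm{Sym}$ is the orthogonal projection onto symmetric tensors, and $\|h_i\|\lessapprox Z\omega_i/\gamma_i$ by Lemma 1. For $i\ne i'$ we have $|\langle x_i^{\otimes3},x_{i'}^{\otimes3}\rangle|\le\mu^3$. Dropping the projection and expanding the square, we obtain pointwise

$$
\|\nabla^4F\|_F^2\lessapprox Z^2\sum_i\|d_i\|^2\frac{\omega_i}{\gamma_i^2}
+\mu^3Z^2\Big(\sum_i\|d_i\|\frac{\omega_i}{\gamma_i}\Big)^2. \tag{17}
$$

We use this estimate twice.

First let the $d_i$ be scalars with $\sum_id_i^2=1$, and take $k=2$. By (9) for one and two indices, and by (11),

$$
\mathbb EF^2\lessapprox\sum_i\frac{d_i^2}{\gamma_i}+\mu^3\Big(\sum_i|d_i|\Big)^2\le\frac1p+n_1\mu^3\le n_1\rho^2 .
$$

Also $\mathbb E(\sum_id_i\zeta_i)^2=\sum_id_i^2\,\mathbb E\zeta_i^2\lessapprox1/p$, by (11) and (12). Hence

$$
\big\|\mathbb E\,\Xi_{:,j}\Xi_{:,j}^\top\big\|\lessapprox n_1\rho^2. \tag{18}
$$

Next let $d_i=\bar u_i/(2\sqrt r)$, so that $\|d_i\|\le1$, and take $k=\theta$. The right side of (17) is at most $Z^2(R_j/p+\mu^3R_j^2)$. Thus $\|F\|_{L^\theta}\lessapprox n_1\rho$ by (10). Applying (4) conditionally on $v$ gives

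$$
\Big\|\sum_i\zeta_id_i\Big\|_{L^\theta}\lessapprox\Big\|Z\sqrt{R_j'/p}\Big\|_{L^\theta}\lessapprox n_1\rho .
$$

Adding the two parts,

$$
\Big\|\sum_i\xi_{ij}\bar u_i\Big\|_{L^\theta}\lessapprox\sqrt r\,n_1\rho. \tag{19}
$$

**Step 4: tail bounds.** A random variable exceeds $e$ times its $L^\theta$ norm with probability at most $e^{-\theta}$. So (15) and (19) give the last two bounds in (8), outside probability $2ne^{-\theta}$.

By (13), there is a deterministic $B\lessapprox n_1/p$ such that all columns of $\Xi$ have squared norm at most $B$, outside probability $ne^{-\theta}$. Apply (5) to the matrices $\Xi_{:,j}\Xi_{:,j}^\top1\{\|\Xi_{:,j}\|^2\le B\}$ and use (18). Outside a further probability $ne^{-\theta}$,

$$
\|\Xi\|^2\lessapprox n_1n_2\rho^2+n_1/p\le2n_1n_2\rho^2 .
$$

This proves (8). $\square$

#### 6.1.3 Golfing over the Blocks

For $S\subseteq[L]$, write $I_S=\bigcup_{\alpha\in S}I_\alpha$ and $J_S=\bigcup_{\alpha\in S}J_\alpha$. Let $\mathcal F_S$ be generated by the $u_i$, $v_j$ and $\delta_{ij}$ with $i\in I_S$ and $j\in J_S$. Call a random $n_1\times n_2$ matrix *$S$-local* if it is $\mathcal F_S$-measurable and supported on $I_S\times J_S$.

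**Lemma 3.** *Let $W$ be $S$-local for a fixed $S$ with $|S|\le L/2$. Outside an event of probability at most $4Lne^{-\theta}$, the event $\mathcal G$ implies that some $Y$ supported on $\Omega_0$ satisfies*

$$
\nu(W-Y)\le n^{-20}\nu(W),\qquad\|Y\|\le36L^2\nu(W).
$$

*Proof.* We describe one round. Let $\beta$ be the first index outside $S$, and write $\nu=\nu(W)$.

The matrix $A=WV$ is $\mathcal F_S$-measurable, because $W$ vanishes outside the columns $J_S$. Lemma 2, applied to $LA$, gives

$$
Y_1=LAV_\beta^\top+N_1,\qquad\max\{\|N_1\|,\nu(N_1)\}\le L\epsilon\nu .
$$

Put $W_1=W-Y_1$ and $B=W_1^\top U$. Then

$$
W_1V=A(I-LV_\beta^\top V_\beta)-N_1V,\qquad B=W^\top U-LV_\beta A^\top U-N_1^\top U .
$$

Consequently $\|W_1V\|_\diamond\le2L\epsilon\nu$ and $\|B\|_\diamond\le5L\nu$.

The matrix $W_1$ vanishes outside the rows $I_S$, so $B$ involves neither $u_i$ nor $\delta_{ij}$ for $i\in I_\beta$. The transposed form of Lemma 2, applied to $LB$, gives

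$$
Y_2=LU_\beta B^\top+N_2,\qquad\max\{\|N_2\|,\nu(N_2)\}\le5L^2\epsilon\nu .
$$

Put $W_2=W_1-Y_2$. Using $B^\top V=U^\top W_1V$, we find

$$
\begin{aligned}
W_2^\top U&=B(I-LU_\beta^\top U_\beta)-N_2^\top U,\\
W_2V&=W_1V-LU_\beta U^\top(W_1V)-N_2V .
\end{aligned}
$$

The two right sides have $\diamond$-norm at most $10L^2\epsilon\nu$ and $(1+4L)2L\epsilon\nu+5L^2\epsilon\nu$. Therefore

$$
\nu(W_2)\le15L^2\epsilon\nu\le\nu/2,\qquad\|Y_1+Y_2\|\le3L\nu+15L^2\nu\le18L^2\nu .
$$

By the formula in Lemma 2, $Y_1$ is supported on $I_S\times J_\beta$, $Y_2$ is supported on $I_\beta\times J_{S\cup\{\beta\}}$, and $W_2$ is $(S\cup\{\beta\})$-local. This holds whether or not the estimates succeed. We can thus run $L/2$ rounds and let $Y$ be the sum of all corrections. The claims follow since $2^{-L/2}\le n^{-20}$. $\square$

#### 6.1.4 Localizing the Sign Matrix

Let $E$ be the sign matrix of $\mathcal H(M)$, obtained by replacing its nonzero singular values by ones. This matrix depends on every block, so it must be decomposed before Lemma 3 can be used. Let $P_0=\binom{I_r}{0}\in\mathbb R^{(r+1)\times r}$.

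**Lemma 4.** *There are $\mathcal F_S$-measurable matrices $G_S$, $S\subseteq[L]$, such that on $\mathcal G$,*

$$
E=U\Big(P_0P_0^\top+\sum_SG_S\Big)V^\top,\qquad\sum_S2^{|S|}\|G_S\|\le C\kappa^3\epsilon .
$$

*Proof.* Say that a random matrix $X$ has *cost* at most $a$ if there are $\mathcal F_S$-measurable $X_S$ such that, on $\mathcal G$,

$$
X=\sum_SX_S,\qquad\sum_S2^{|S|}\|X_S\|\le a .
$$

Cost is subadditive. It is also submultiplicative, because $X_SX'_{S'}$ is $\mathcal F_{S\cup S'}$-measurable. A series or integral of finite total cost can be summed separately for each $S$, with $X_S$ set to zero wherever its own series fails to converge absolutely.

By (6), $U^\top U-I=\sum_\alpha(U_\alpha^\top U_\alpha-I/L)$ has cost at most $2\epsilon$, and so does $V^\top V-I$.

In the plain version, let $P=Q=P_0$. In the centered version, obtain $P$ and $Q$ by replacing the last row of $P_0$ with $-n_1^{-1}\sum_iu_i^\top$ and $-n_2^{-1}\sum_jv_j^\top$, respectively. Up to sign, these rows are submatrices of $U^\top U-I$ and $V^\top V-I$. So $P-P_0$ and $Q-P_0$ have cost at most $2\epsilon$.

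Let $\Gamma=\Sigma/\sigma_{\min}(\Sigma)$, so that $I\preceq\Gamma\preceq\kappa I$. Then $\mathcal H(M)$ is a positive multiple of $M_0=UP\Gamma Q^\top V^\top$. Put

$$
\Delta=(Q^\top V^\top VQ)\,\Gamma\,(P^\top U^\top UP)\,\Gamma-\Gamma^2,
$$

which has cost at most $C\kappa^2\epsilon$. The singular value decomposition, and the identity $A(s^2I+BA)^{-1}=(s^2I+AB)^{-1}A$, give

$$
E=\frac2\pi\int_0^\infty M_0(s^2I+M_0^\top M_0)^{-1}ds
=UP\Gamma\Big[\frac2\pi\int_0^\infty(s^2I+\Gamma^2+\Delta)^{-1}ds\Big]Q^\top V^\top .
$$

Let $\Phi_s=(s^2I+\Gamma^2)^{-1}$, which is deterministic with norm at most $(1+s^2)^{-1}$. The last integrand equals $\sum_{k\ge0}(-\Phi_s\Delta)^k\Phi_s$. The term $k=0$ contributes $\Gamma^{-1}$ to the bracket. Each term $k\ge1$ contributes a matrix of cost at most $(C\kappa^2\epsilon)^k$. Summing over $k$, and multiplying by $P\Gamma$ and $Q^\top$, proves the lemma. $\square$

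#### 6.1.5 Combining the Bounds

We apply Lemmas 2 and 3 to a fixed list of at most $n^C$ random matrices, using $2^L\le16n^{40}$. The event $\mathcal G$ and all their conclusions hold together with probability at least $1-n^Ce^{-c\ell^2}\ge1-n^{-10}$. We work on this event, which does not involve $\Omega$, the offsets or the noise.

**The dual certificate.** For each $\alpha,\beta\in[L]$, apply Lemma 2 to $A=U_\alpha P_0P_0^\top$. This gives

$$
Y_{\alpha\beta}=U_\alpha P_0P_0^\top V_\beta^\top+N_{\alpha\beta},\qquad\max\{\|N_{\alpha\beta}\|,\nu(N_{\alpha\beta})\}\le2\epsilon,
$$

and $N_{\alpha\beta}$ is $\{\alpha,\beta\}$-local. By Lemma 4,

$$
E-\sum_{\alpha,\beta}Y_{\alpha\beta}
=\sum_{\alpha,\beta}(-N_{\alpha\beta})
+\sum_{\alpha,\beta}\ \sum_{|S|\le L/4}U_\alpha G_SV_\beta^\top
+\sum_{|S|>L/4}UG_SV^\top. \tag{20}
$$

The spectral norm and the seminorm $\nu$ of $U_\alpha G_SV_\beta^\top$, and of $UG_SV^\top$, are at most $8\|G_S\|$. For the last sum in (20), both quantities are therefore at most $C2^{-L/4}\kappa^3\epsilon\le n^{-10}$.

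Every other term $W$ in (20) is local to a fixed set of at most $L/4+2\le L/2$ blocks, and

$$
\sum_W\max\{\|W\|,\nu(W)\}\le CL^2\kappa^3\epsilon .
$$

Apply Lemma 3 to each such $W$, and add the resulting matrices to $\sum_{\alpha,\beta}Y_{\alpha\beta}$. The total $Y$ is supported on $\Omega_0$ and has $\nu(E-Y)\le2n^{-10}$. Using (7),

$$
\|\mathcal P_T(E-Y)\|_F\le2n^{-9},\qquad\|E-Y\|\le CL^4\kappa^3\epsilon+n^{-10}\le\tfrac14. \tag{21}
$$

**Controlling the component in $T$.** The matrix $e_ie_j^\top$ is local to at most two blocks, and $\nu(e_ie_j^\top)\le2\sqrt n$. Lemma 3 and (7) give $Y^{ij}$, supported on $\Omega_0$, with

$$
\|Y^{ij}\|\le n,\qquad\|\mathcal P_T(e_ie_j^\top-Y^{ij})\|_F\le n^{-10}.
$$

Let $\hat X$ solve (1), and put $D=\hat X-\Theta$, $D_T=\mathcal P_TD$ and $D_\perp=D-D_T$. Since $\Omega\supseteq\Omega_0$, we have $\|D_{\Omega_0}\|_F\le2\eta$. From

$$
(D_T)_{ij}=\langle Y^{ij},D\rangle-\langle Y^{ij},D_\perp\rangle+\langle e_ie_j^\top-Y^{ij},D_T\rangle
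$$

we obtain $|(D_T)_{ij}|\le2n^{3/2}\eta+n\|D_\perp\|_*+n^{-10}\|D_T\|_F$. There are at most $n^2$ entries, so

$$
\|D_T\|_F\le4n^{5/2}\eta+2n^2\|D_\perp\|_*. \tag{22}
$$

**Optimality.** Let $E_\perp$ be the sign matrix of $D_\perp$. It satisfies $U^\top E_\perp=0$ and $E_\perp V=0$, so $\|E+E_\perp\|\le1$. The ranges of $U$ and $V$ contain the constant vectors, so $\mathcal H(E_\perp)=E_\perp$. Also $\mathcal H(E)=E$. Since $\Theta$ is feasible,

$$
\|\mathcal H(M)\|_*\ge\|\mathcal H(\hat X)\|_*\ge\langle E+E_\perp,\mathcal H(\hat X)\rangle
=\|\mathcal H(M)\|_*+\langle E,D\rangle+\|D_\perp\|_* .
$$

By (21), $\|Y\|_F\le\frac54\sqrt n$, and therefore

$$
\|D_\perp\|_*\le|\langle Y,D\rangle|+|\langle E-Y,D\rangle|
\le\tfrac52\sqrt n\,\eta+\tfrac14\|D_\perp\|_*+2n^{-9}\|D_T\|_F .
$$

Substituting (22) gives $\|D_\perp\|_*\le6\sqrt n\,\eta$, and then $\|D_T\|_F\le16n^{5/2}\eta$. Hence $\|D\|_F\le n^3\eta$. $\square$

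### 6.2 Proof of Corollary 1

Let $\bar p=r\Lambda^{C_0+1}/n_0$ and fix $(i,j)$. Given $u_i$, the entry $M_{ij}$ is $\mathcal N(0,s^2)$ with $s=\|\Sigma u_i\|$. Outside probability $n^{-2}\le\bar p/2$, we have $|s^2-1|\le1/\ell$ and $|M_{ij}|\le3\sqrt\ell$. In this range the conditional density is at most $Ce^{-x^2/2}$, so

$$
\int_{-3\sqrt\ell}^{3\sqrt\ell}\pi_{ij}(x)e^{-x^2/2}\,dx\ge c\bar p .
$$

Some $x$ in this interval thus has $\pi_{ij}(x)e^{-x^2/2}\ge c\bar p/\sqrt\ell$. Put $q_{ij}=\pi_{ij}(x)$. Put $t_{ij}=x+1/\ell$ if $\pi_{ij}$ is nondecreasing, and $t_{ij}=x-1/\ell$ otherwise. Then $\pi_{ij}\ge q_{ij}$ on the window, and $q_{ij}e^{-t_{ij}^2/2}\ge\bar p/\ell$.

Realize the sample as $\Omega=\{(i,j):y_{ij}\le\pi_{ij}(M_{ij})\}$ with independent uniform $y_{ij}\in(0,1)$, and set $\delta_{ij}=1\{y_{ij}\le q_{ij}\}$. Then $\Omega$ contains a window sample of rate $\bar p/\ell$, and Theorem 1 applies. $\square$

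### 6.3 Proof of Corollary 2

For each pair $i\ne j$, fix a balanced bipartition of $[n]$ that separates them. The corresponding off-diagonal block of $M$ has independent Gaussian factors and satisfies the hypotheses of Corollary 1. All off-diagonal entries are therefore recovered, outside probability $n^2(n/2)^{-10}\le n^{-7}$.

For the diagonal, choose disjoint sets $I,J$ of size $r$ that avoid $i$. Almost surely $M_{I,J}$ is invertible, and then $M_{ii}=M_{i,J}M_{I,J}^{-1}M_{I,i}$. $\square$

### 6.4 Proof of Corollary 3

Take $p=K/(\ell n_2)$, $q_{ij}=1$ and $t_{ij}=t=\sqrt{2\log(1/p)}$. Then (2) holds.

Condition on a vector $u_i$ with $|\|\Sigma u_i\|^2-1|\le1/\ell$. The number of entries in row $i$ that are at least $t-1/\ell$ is binomial, with mean at most $Cpn_2\le K/e^2$. It exceeds $K$ with probability at most $e^{-K}$. Thus $\Omega\supseteq\Omega_0$ outside probability $n(e^{-K}+2e^{-c\ell^2})\le n^{-10}$, and Theorem 1 applies. $\square$

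### 6.5 Proof of Theorem 2

Write $M_{ij}=s_ig_{ij}$ with $s_i=\|u_i\|/\sqrt r$ and $g_{ij}=u_i^\top v_j/\|u_i\|$. Given $u_i$, the variables $g_{i1},\dots,g_{in}$ are independent standard Gaussians. Almost surely there are no ties.

For a standard Gaussian $g$, define $\tau$ by $\mathbb P\{g>\tau\}=2K/n$. Then $c\log(n/K)\le\tau^2\le2\log(n/K)$. By the Chernoff bound, with probability at least $1-ne^{-K/4}\ge1-1/n$, every row has at least $K$ indices with $g_{ij}>\tau$. Call this event $\mathcal T$.

(a) If $K<r$, move $u_1$ slightly in a direction orthogonal to the $K$ vectors $v_j$ observed in the first row. This changes $M$ but not the observations.

Now suppose $r\le c\log(n/K)$, with $c$ so small that $2r\le\tau^2$. With probability at least $1-2^{-n}$, some $v_j$ has $\|v_j\|^2\le2r$, and then $g_{ij}\le\tau$ for all $i$. On $\mathcal T$ this column is never observed. Small changes of $v_j$ again change $M$ but not the observations.

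For (b) and (c) we need a lower bound on the objective. Since $r\le n/16$, both Gaussian factor matrices have smallest singular value at least $\sqrt n/2$, outside probability $2e^{-n/32}$. Then $M$ has $r$ singular values of size at least $n/(4\sqrt r)$. Centering is a perturbation of rank at most two, so for $r\ge4$,

$$
\|\mathcal H(M)\|_*\ge\frac{(r-2)n}{4\sqrt r}\ge\frac{n\sqrt r}8. \tag{23}
$$

We also have $\|\mathcal H(X)\|_*\le\|X\|_*\le\sum_i\|X_{i,:}\|$ for every $X$.

(b) Let

$$
X_{ij}=s_i\max(g_{ij},\tau)=\tau s_i+s_i(g_{ij}-\tau)_+ .
$$

On $\mathcal T$, this matrix has the same $K$ largest entries per row as $M$. The Gaussian hazard rate is at least $\tau$ on $[\tau,\infty)$, so $\mathbb E(g-\tau)_+^2\le2\,\mathbb P\{g>\tau\}/\tau^2$. Treating the rank-one term separately and using $\mathbb Es_i^2=1$,

$$
\mathbb E\|X\|_*\le n\tau+\frac{2n\sqrt K}\tau\le\frac{n\sqrt r}{200}
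$$

for suitable constants in the hypotheses. Markov's inequality and (23) prove the claim.

(c) The density of $M_{ij}$ is at most $\mathbb E[s_i^{-1}]\le C$. Hence $\mathbb E[M_{ij}^21\{|M_{ij}|\le a\}]\le Ca^3$, and

$$
\mathbb E\|M_\Omega\|_*\le Cn\sqrt{na^3}\le\frac{n\sqrt r}{200}
$$

when $c$ is small. We conclude as in (b). $\square$

## References

[1] R. Adamczak and P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Related Fields*, 2015.

[2] A. Aghasi, A. Abdi and J. Romberg. Fast convex pruning of deep neural networks. arXiv:1806.06457, 2018.

[3] S. Bhattacharya and S. Chatterjee. Matrix completion with data-dependent missingness probabilities. *IEEE Trans. Inform. Theory*, 2022.

[4] S. Bhojanapalli and P. Jain. Universal matrix completion. *ICML*, 2014.

[5] E. Candès and B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 2009.

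[6] E. Candès and T. Tao. The power of convex relaxation: near-optimal matrix completion. *IEEE Trans. Inform. Theory*, 2010.

[7] D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inform. Theory*, 2011.

[8] H. Liu, P. Wang, L. Huang, Q. Qu and L. Balzano. Symmetric matrix completion with ReLU sampling. *ICML*, 2024. arXiv:2406.05822.

[9] W. Ma and G. H. Chen. Missing not at random in matrix completion: the effectiveness of estimating missingness probabilities under a low nuclear norm assumption. *NeurIPS*, 2019.

[10] A. Mazumdar and A. S. Rawat. Representation learning and recovery in the ReLU model. arXiv preprint, 2018.

[11] R. Naik, N. Trivedi, D. A. Tarzanagh and L. Balzano. Truncated matrix completion: an empirical study. *EUSIPCO*, 2022.

[12] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[13] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

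[14] B. Recht. A simpler approach to matrix completion. *J. Mach. Learn. Res.*, 2011.

[15] M. Rudelson. Random vectors in the isotropic position. *J. Funct. Anal.*, 1999.

[16] L. K. Saul. A nonlinear matrix decomposition for mining the zeros of sparse data. *SIAM J. Math. Data Sci.*, 2022.

[17] T. Teshima, M. Xu, I. Sato and M. Sugiyama. Clipped matrix completion: a remedy for ceiling effects. *AAAI*, 2019.

[18] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[19] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.
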